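# Purely Differentially Private Poisson-Gamma Synthetic Data without Truncation, with the Optimal Error Exponent

Claude

*Autonomous unpublished manuscript*

**Summary.** Small-area death counts can be protected by releasing a draw from a Poisson-gamma posterior predictive distribution. Quick (2022) bounded a ratio of its normalizing constants and deduced a criterion for pure $\epsilon$-differential privacy. That criterion confines each count to a range fixed in advance, and the prior must become more informative as the range widens. We remove both requirements. A bound on the normalizing constants that does not involve the ranges shows that it suffices to perturb each count with exponentially small probability. The resulting mechanism preserves the total and is $\epsilon$-differentially private for any number of groups and any gamma priors with shapes $a_i\ge1$. At every dataset, its total variation distance from the untruncated posterior predictive distribution is $O(\sum_i e^{-\kappa(y_i+a_i)})$ for any $\kappa<\zeta-1-\log\zeta$, where $\zeta=\epsilon/(e^\epsilon-1)$. No private mechanism achieves an exponent above this value in general. We also find the exact threshold for the multinomial-Dirichlet model. For a table the size of Quick's Pennsylvania example and $\epsilon=1$, the prior shape needed without truncation falls from 15,199 to 184, at a cost of 0.01 in total variation.

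## 1 Introduction

Public health systems such as CDC WONDER publish event counts by county, demographic group and cause. One way to give such tables the protection of differential privacy (Dwork et al., 2006) is to replace them with draws from a Bayesian model. Machanavajjhala et al. (2008) did this with a multinomial-Dirichlet model, and Quick (2021) extended their approach to a Poisson-gamma model with unequal populations and rates. Both require a prior whose weight in each group is proportional to the number of events in the entire table.

Quick (2022) reduced this requirement by restricting each count to a range taken from the prior predictive distribution. His Theorem 1 bounds a ratio of normalizing constants using the lower endpoint of the range, and the resulting requirement is linear in the range's width. The cost, as he points out, is reliance on the prior information. A narrow range cannot represent an unexpected count, and a wide range again calls for a strong prior.

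Other guarantees for Bayesian and Poisson samplers use Rényi or approximate privacy (Geumlek et al., 2017; Jackson et al., 2024; Menicucci et al., 2026; Zhou and Liu, 2026). Where these papers obtain pure privacy, they bound the likelihood ratio or the size of the release. Approximate privacy can be made pure by mixing with a uniform output (Balcer and Vadhan, 2019; Lin et al., 2025). This requires a $\delta$ below the reciprocal of the number of possible outputs, which for tables is typically exponential in the number of groups. Pure privacy also follows from adding noise to every count before updating the prior (Foulds et al., 2016; Zhang et al., 2016), but the model is then fitted to noisy data.

In this paper we combine the last two ideas. Each count receives geometric noise (Ghosh et al., 2012), but with a probability that is exponentially small in its posterior shape. Section 2 reviews Quick's mechanism, describes ours, and states the privacy guarantee and matching lower bounds. Section 3 gives numerical examples and Section 4 discusses limitations. Proofs are in the Appendix.

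## 2 Methods

### 2.1 Notation and definitions

Let $y_i$ be the number of events in group $i$, which has population $n_i$, for $i=1,\dots,I$. The total $y_\cdot=\sum_i y_i$ is public. Write $\mathbf e_i$ for the $i$th unit vector. Two datasets are *neighbors* if they have the form $\mathbf y=\mathbf w+\mathbf e_i$ and $\mathbf x=\mathbf w+\mathbf e_j$, where $i\ne j$ and $\mathbf w$ is a vector of nonnegative integers. A mechanism with output distributions $Q_{\mathbf y}$ is *$\epsilon$-differentially private* if
$$Q_{\mathbf y}(\mathbf z)\le e^\epsilon Q_{\mathbf x}(\mathbf z)$$
for all neighbors and all synthetic tables $\mathbf z$. Total variation distance is denoted by $\mathrm{TV}$.

### 2.2 The Poisson-gamma mechanism

The model is $y_i\mid\lambda_i\sim\mathrm{Pois}(n_i\lambda_i)$ with $\lambda_i\sim\mathrm{Gamma}(a_i,b_i)$. Given public integers $0\le L_i\le U_i$, the permitted tables are
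$$\mathcal Z=\Big\{\mathbf z\in\mathbb Z^I: L_i\le z_i\le U_i,\ \sum_i z_i=y_\cdot\Big\}.$$
The untruncated model has $L_i=0$ and $U_i=y_\cdot$. We call the collection of these public quantities a *design*. Throughout, we assume that $\mathcal Z$ is nonempty and that
$$s_i:=a_i+L_i\ge1\quad\text{for all } i.$$

The data enter through the posterior shapes $t_i(\mathbf y)=a_i+\min\{\max(y_i,L_i),U_i\}$, which are at least $s_i$. Put $p_i=n_i/(b_i+2n_i)$. For any $\mathbf t\in[1,\infty)^I$, define
$$f(\mathbf z\mid\mathbf t)=\frac1{C(\mathbf t)}\prod_{i=1}^I\frac{\Gamma(z_i+t_i)}{z_i!}\,p_i^{z_i},\qquad \mathbf z\in\mathcal Z,\tag{1}$$
where $C(\mathbf t)$ is the normalizing constant. The Poisson-gamma mechanism is $P_{\mathbf y}=f(\cdot\mid\mathbf t(\mathbf y))$. With equal $p_i$ and no truncation, it is the multinomial-Dirichlet mechanism. From (1),
$$m_i(\mathbf t):=\frac{C(\mathbf t+\mathbf e_i)}{C(\mathbf t)}=t_i+E[z_i\mid\mathbf t],\qquad \frac{f(\mathbf z\mid\mathbf t+\mathbf e_i)}{f(\mathbf z\mid\mathbf t)}=\frac{z_i+t_i}{m_i(\mathbf t)}.\tag{2}$$
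One proof also uses the *unconditioned* variant of (1), in which $\mathcal Z$ contains all nonnegative integer vectors and $p_i\in(0,1)$ is arbitrary. There $m_i(\mathbf t)=t_i/(1-p_i)$.

Theorem 1 of Quick (2022) compares group $i$ with the pooled remainder, indexed by $(i)$. It bounds the ratio of normalizing constants at neighboring datasets by
$$\frac{y_\cdot-L_i+a_{(i)}+y_{(i)}}{L_i+a_i+y_i-1}.$$
In terms of (2), this amounts to replacing $E[z_i\mid\mathbf t]$ by $L_i$. The resulting criterion is
$$a_i\ge\frac{U_i-L_i}{e^\epsilon/\nu_i-1}-2L_i\tag{3}$$
for an explicit $\nu_i\ge1$. When $\nu_i=1$, it reads $(U_i+s_i)/(L_i+s_i)\le e^\epsilon$.

No sharper analysis of $P$ can remove the dependence on the width. Suppose that $I\ge3$, that $L_i<U_i$ and $L_j<U_j$, and that $\mathcal Z$ contains tables with $(z_i,z_j)=(U_i,L_j)$ and $(L_i,U_j)$. For neighbors with $w_i=L_i$ and $w_j=L_j$, the likelihood ratio is proportional to $(z_i+s_i)/(z_j+s_j)$. Privacy therefore forces
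$$\frac{U_i+s_i}{L_i+s_i}\cdot\frac{U_j+s_j}{L_j+s_j}\le e^{2\epsilon}.\tag{4}$$
To do better we must change the mechanism, and our aim is to change it as little as possible.

### 2.3 Rare perturbation

We start by bounding how quickly the ratio of normalizing constants can change. The bound involves neither the ranges nor the total, and it allows one group to dominate the others.

**Theorem 1.** *For every design, every $\mathbf t\in[1,\infty)^I$ and every $i$,*
$$m_i(\mathbf t)+1\le m_i(\mathbf t+\mathbf e_i)\le\Big(1+\frac1{t_i}\Big)m_i(\mathbf t).$$
*In the unconditioned variant, the upper bound is an equality.*

The proof uses the classical crossing argument of Karlin and Novikoff (1963). The theorem implies that if one extra event makes a table markedly more likely, then so does each of many further events. Such a table is exponentially more likely under some other value of the count. A very small chance of using that other value is therefore enough to mask the first event.

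To quantify this, let $q\in[0,1)$. For $e^\ell>q$, define
$$\phi_\ell(r)=\log\Big(q+\frac{e^\ell-q}{r}\Big),\qquad J_q(\ell)=\int_1^{(e^\ell-q)/(1-q)}\phi_\ell(r)\,dr,\tag{5}$$
and put $J_q(\ell)=\infty$ when $e^\ell\le q$. Integration gives $J_0(\ell)=e^\ell-1-\ell$ and, for $q>0$,
$$J_q(\ell)=x\log\frac{qx}{1-q}-(1+x)\ell,\qquad x=\frac{e^\ell}q-1.\tag{6}$$
This is a negative binomial large-deviation rate. It vanishes at $\ell=0$, increases on either side, and is jointly continuous in $(q,\ell)$ where it is finite.

The mechanism has the following public tuning parameters. First choose $u,v,\theta>0$ and numbers $q_i\in[0,1)$ such that
$$q_ie^\theta m_i(\mathbf t)\le t_i\quad\text{for all }\mathbf t\in[1,\infty)^I\text{ with }t_i\ge s_i.\tag{7}$$
The choice $q_i=0$ is always valid. By (2), so is $q_i=e^{-\theta}s_i/(s_i+U_i)$ whenever $z_i\le U_i$ on $\mathcal Z$. Next choose
$$0<\kappa_i\le\min\{J_{q_i}(u),J_{q_i}(-v)\},\qquad 0<\beta\le1,\qquad 0\le d<v,\quad d\le\min_i\kappa_i.$$
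Finally, for $t=s_i,s_i+1,\dots$, set
$$K=\frac{\coth(\theta/2)}{\min\{1-e^{-u},\ e^{-d}-e^{-v}\}},\qquad \omega_i(t)=\big(1+B_ie^{-d(t-s_i)}\big)^\beta-1,\tag{8}$$
where $B_i$ is determined by $\omega_i(s_i)=Ke^{-\kappa_i\lfloor s_i\rfloor}$. Two cases are especially simple. If $d=0$, then $\omega_i$ is constant. If $\beta=1$ and $d=\kappa_i$, then $\omega_i(t)=Ke^{-\kappa_i\lfloor t\rfloor}$.

Writing $t_i=t_i(\mathbf y)$, the mechanism $Q$ proceeds as follows.

1. Select each group independently with probability $\omega_i(t_i)/\{1+\omega_i(t_i)\}$.
2. If group $i$ is not selected, set $T_i=t_i$. Otherwise set $T_i=\max(t_i+\xi_i,1)$, where the $\xi_i$ are independent with mass function $W(l)=\tanh(\theta/2)e^{-\theta|l|}$ on the integers.
3. Release one table $\mathbf z\sim f(\cdot\mid\mathbf T)$, keeping $\mathbf T$ and the selections secret.

Our main result is the following replacement for criterion (3).

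**Theorem 2.** *For every design, and also in the unconditioned variant, $Q$ is $\epsilon$-differentially private with*
$$\epsilon=u+v+2\theta+\beta d.$$
*Moreover, $\mathrm{TV}(Q_{\mathbf y},P_{\mathbf y})\le\sum_i\omega_i(t_i(\mathbf y))$ for every dataset $\mathbf y$.*

Thus privacy holds whatever the ranges and however weak the prior, provided $s_i\ge1$. The prior affects only how often the data are perturbed. With $d=0$, the distance is at most $\eta$ at every dataset as soon as
$$\lfloor a_i+L_i\rfloor\ge\kappa_i^{-1}\log(KI/\eta)\quad\text{for all }i.\tag{9}$$
With $q_i=0$, neither $U_i$ nor $y_\cdot$ appears in (9). With $d>0$, observed events also reduce the perturbation probability, so they can take the place of prior weight.

Narrow ranges can still be used where they are trusted. If $z_i$ is confined to a range with $(U_i+s_i)/(L_i+s_i)\le e^{\min(u,v)}$, the theorem remains true with $\omega_i\equiv0$ for that group.

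### 2.4 Optimality

Define
$$\kappa_q^*(\epsilon)=\sup_{u,v>0,\ u+v=\epsilon}\min\{J_q(u),J_q(-v)\}.$$
When $q=0$, the two terms agree at $e^{-v}=\zeta:=\epsilon/(e^\epsilon-1)$. Hence $\kappa_0^*(\epsilon)=\zeta-1-\log\zeta$, which is asymptotic to $\epsilon^2/8$ as $\epsilon\to0$. The same expression occurs in the composition bounds of Dong et al. (2020).

**Theorem 3.** *Let $\epsilon>0$ and $0<\kappa<\kappa_0^*(\epsilon)$. There is a constant $A$, depending only on $\epsilon$ and $\kappa$, such that every design has an $\epsilon$-differentially private mechanism with outputs in $\mathcal Z$ and*
$$\mathrm{TV}(Q_{\mathbf y},P_{\mathbf y})\le A\sum_{i=1}^Ie^{-\kappa\,t_i(\mathbf y)}\quad\text{for all }\mathbf y.\tag{10}$$
*If $\kappa>\kappa_0^*(\epsilon)$, no such constant exists, whatever mechanisms are used.*

Theorem 3 concerns the worst design. For the multinomial-Dirichlet model we can also locate the exact threshold. Its lower bound holds even when the prior predicts every count to within two events.

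**Theorem 4.** *Fix $\epsilon>0$. Consider a sequence of untruncated designs with equal $p_i$ and a common shape $a\ge1$, in which $I\to\infty$, $y_\cdot/I\to\infty$ and*
$$\frac{y_\cdot+Ia}{2y_\cdot+Ia}\to q\in[1/2,1).$$
*Put $s^*=(\log I)/\kappa_q^*(\epsilon)$, and let $\gamma$ be a constant.*

*(a) If $\gamma>1$, there are $\epsilon$-differentially private mechanisms with outputs in $\mathcal Z$ such that $\mathrm{TV}(Q_{\mathbf y},P_{\mathbf y})\to0$ uniformly over datasets with $\min_i(y_i+a)\ge\gamma s^*$.*

*(b) If $\gamma<1$ and $y_\cdot/I+a\le\gamma s^*$, then every sequence of $\epsilon$-differentially private mechanisms has $\mathrm{TV}(Q_{\mathbf y},P_{\mathbf y})\to1$ along some datasets with $\max_i|y_i-y_\cdot/I|\le2$.*

### 2.5 Dependent priors

The method also allows neighboring regions to share information. Multiply the product of gamma priors by a public function $h(\boldsymbol\lambda)$, such as $\exp\{-\tau\sum_{i\sim j}(\lambda_i-\lambda_j)^2\}$ with $\tau>0$, where the sum is over adjacent regions. Let $f(\cdot\mid\mathbf t)$ be the corresponding predictive distribution conditioned on $\mathcal Z$.

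**Proposition 1.** *If $h$ is positive, bounded and log-concave, then Theorem 2 with $q_i=0$ and the bound (10) remain valid.*

## 3 Illustrative Analysis

### 3.1 A table of Pennsylvania's size

The cancer mortality table of Quick (2022) has $I=47{,}034$ strata and $y_\cdot=26{,}116$ deaths. Suppose that we use a common shape $a$ and no truncation. By (4), the unperturbed mechanism requires $a\ge y_\cdot/(e^\epsilon-1)$. The table below compares this with (9) for $q_i=d=0$ and $\eta=0.01$. The last three columns are rounded up.

| $\epsilon$ | $(u,v,\theta)$ | $\kappa_i$ | $K$ | $a$ necessary for $P$ | $a$ sufficient for (9) |
|---|---|---|---|---|---|
| 1 | (0.45, 0.53, 0.01) | 0.1183 | 552 | 15,199 | 184 |
| 2 | (0.825, 1.135, 0.02) | 0.456 | 179 | 4,088 | 46 |
| 4 | (1.39, 2.53, 0.04) | 1.609 | 67 | 488 | 13 |

In each row the privacy guarantee is pure. Whatever the data, there is probability at least 0.99 that none of the 47,034 counts is perturbed.

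### 3.2 Larger counts and an unreliable prior

Suppose that a count with prior mean $\mu_i$ is trusted only to lie in $[\mu_i/3,3\mu_i]$. At $\epsilon=1$, criterion (3) requires $a_i\ge0.88\mu_i$. The prior's weight in the posterior mean, $a_i/(a_i+\mu_i)$, then exceeds 46% however large $\mu_i$ is.

Now take $a_i=1$ with no truncation, and let $q_i=0$, $(u,v,\theta)=(0.395,0.455,0.025)$, $\beta=1$ and $d=\kappa_i=0.089$. Theorem 2 gives $\epsilon=0.989$, with $K<286$. If 67 counties each have at least 200 events, the probability that any count is perturbed is at most $67\cdot286\,e^{-0.089\cdot201}<0.001$. The privacy guarantee holds whether or not the counts are this large.

## 4 Discussion

Under prior predictive truncation, the required prior weight grows linearly with the width of a range chosen before seeing the data. With rare perturbation, no range is needed. A posterior shape of order $\log I$ in each group, supplied by the prior or by the data, suffices to reproduce the entire posterior predictive distribution under pure privacy. Theorems 3 and 4 show that this order and its leading constants cannot be improved. All tuning parameters can be published.

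The results have several limits. We assume $a_i+L_i\ge1$ and exact sampling from (1). For sparse tables with reliable prior information, narrow ranges can call for smaller shapes than those in Section 3.1; Quick (2022) reports values below 17. Finally, our measure of utility is fidelity to the posterior predictive distribution. We make no claim that $Q$ has smaller squared error than direct noise addition, and when both $a_i$ and $y_i$ are small, group $i$ is usually perturbed.

## Appendix

### A.1 Proof of Theorem 1

The unconditioned case follows from $m_i(\mathbf t)=t_i/(1-p_i)$, so assume that $\mathcal Z$ is finite.

For $j\ne i$, the sequence $\Gamma(z+t_j)p_j^z/z!$ has successive ratios $p_j(z+t_j)/(z+1)$. These are nonincreasing because $t_j\ge1$. Its restriction to $[L_j,U_j]$ is therefore log-concave with interval support. Convolution preserves this property (Keilson and Gerber, 1971). Let $H$ be the convolution of the restricted sequences over $j\ne i$. The marginal distribution of $z_i$ is
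$$\pi(z)\propto\frac{\Gamma(z+t_i)}{z!}\,p_i^z\,H(y_\cdot-z)\,1\{L_i\le z\le U_i\}.$$
Let $\mu$ and $V$ be its mean and variance. We claim that $V\le\mu+\mu^2/t_i$. This is trivial if $\mu=0$.

If $\mu>0$, let $g$ be the negative binomial distribution with shape $t_i$ and mean $\mu$, whose variance is $\mu+\mu^2/t_i$. The ratio $\pi/g$ is log-concave with finite interval support. Hence $\{z:\pi(z)>g(z)\}$ is a nonempty integer interval $[z_-,z_+]$. Every term of
$$\sum_{z\ge0}(z-z_-)(z-z_+)\{\pi(z)-g(z)\}$$
is nonpositive. Since $\pi$ and $g$ have equal mass and mean, the sum equals $V-\mu-\mu^2/t_i$. This proves the claim.

Write $m=m_i(\mathbf t)=t_i+\mu$, so that $0\le V\le\mu m/t_i$. By (2),
$$m_i(\mathbf t+\mathbf e_i)=\frac{E[(z_i+t_i)(z_i+t_i+1)\mid\mathbf t]}m=m+1+\frac Vm.$$
This lies between $m+1$ and $m+1+\mu/t_i=(1+1/t_i)m$. ∎

### A.2 Proof of Theorem 2

If no group is selected, the output has distribution $P_{\mathbf y}$. A union bound gives the statement about total variation.

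For privacy, fix a group $i$, a table $\mathbf z\in\mathcal Z$ and values $T_j\ge1$ for $j\ne i$. Drop the subscript $i$. Let $f_t$ be the probability of $\mathbf z$ under (1) when group $i$ has shape $t$, and define
$$R_t=\frac{f_{t+1}}{f_t}=\frac{z+t}{m(t)},\qquad S_t=\sum_{l\in\mathbb Z}W(l)f_{\max(t+l,1)},\qquad G_t=f_t+\omega(t)S_t.$$
If the true shape is $t$, the conditional probability of releasing $\mathbf z$ is $G_t/\{1+\omega(t)\}$. Shifting the index of summation gives
$$e^{-\theta}S_t\le S_{t+1}\le e^\theta S_t.\tag{11}$$
From now on, $t\in\{s,s+1,\dots\}$ and $N=\lfloor t\rfloor\ge1$.

**Step 1: the selection odds.** The function $F(x)=(1+x)^\beta-1$ is increasing and concave with $F(0)=0$. Thus $F(e^{-d}x)\ge e^{-d}F(x)$. Using $d\le\kappa$, we obtain from (8) that
$$e^{-d}\omega(t)\le\omega(t+1)\le\omega(t),\qquad \omega(t)\ge Ke^{-\kappa N},\qquad 1\le\frac{1+\omega(t)}{1+\omega(t+1)}\le e^{\beta d}.\tag{12}$$

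**Step 2: extreme likelihood ratios persist.** By Theorem 1, $m(t)/t$ is nonincreasing along unit steps. For integers $l\ge0$, with $l\le N-1$ in the second line, (7) therefore gives
$$\begin{aligned}R_{t+l}&\ge\frac{tR_t+l\,t/m(t)}{t+l}\ge\frac{tR_t+lqe^\theta}{t+l},\\ R_{t-l}&\le\frac{tR_t-l\,t/m(t)}{t-l}\le\frac{tR_t-lqe^{-\theta}}{t-l}.\end{aligned}\tag{13}$$
We will also use that $\phi_\ell$ is decreasing, that $\phi_\ell(1)=\ell$, and that $\phi_\ell$ vanishes at the upper limit of integration in (5).

**Step 3: $G_{t+1}\le e^{u+\theta}G_t$.** If $R_t\le e^{u+\theta}$, this follows term by term from (11) and (12).

Otherwise, (13) gives
$$\log(e^{-\theta}R_{t+l})\ge\phi_u(1+l/t)\ge\phi_u(1+l/N).$$
Let $k\ge0$ be the number of integers $l\ge1$ for which the last expression is positive. These integers are $1,\dots,k$. Comparing the sum with an integral,
$$\sum_{l=1}^k\phi_u(1+l/N)\ge N\int_{1+1/N}^\infty\max\{\phi_u(r),0\}\,dr\ge NJ_q(u)-u\ge N\kappa-u.$$
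Keeping a single term of $S_t$ yields
$$S_t\ge W(k+1)f_{t+k+1}=W(0)e^{-\theta}f_{t+1}\prod_{l=1}^k e^{-\theta}R_{t+l}\ge W(0)e^{N\kappa-u-\theta}f_{t+1}.$$
By (12) and the definition of $K$,
$$(e^{u+\theta}-e^\theta)\,\omega(t)S_t\ge(1-e^{-u})KW(0)f_{t+1}\ge f_{t+1}.$$
Adding $e^\theta\omega(t)S_t\ge\omega(t+1)S_{t+1}$ gives $G_{t+1}\le e^{u+\theta}\omega(t)S_t\le e^{u+\theta}G_t$.

**Step 4: $G_t\le e^{v+\theta}G_{t+1}$.** By (11) and (12),
$$\omega(t)S_t\le e^{d+\theta}\omega(t+1)S_{t+1}.\tag{14}$$
Since $d<v$, the claim follows term by term if $R_t\ge e^{-v-\theta}$.

Otherwise $e^{-v}>R_t\ge t/m(t)\ge q$, so $\phi_{-v}$ is defined. For $1\le l\le N-1$, (13) gives
$$-\log(e^\theta R_{t-l})\ge-\phi_{-v}(1-l/t)\ge-\phi_{-v}(1-l/N).$$
The last expression is positive exactly for $l=1,\dots,k$, for some $0\le k\le N-1$. The sum of these positive terms is at least
$$N\int_0^{1-1/N}\max\{-\phi_{-v}(r),0\}\,dr\ge NJ_q(-v)-v\ge N\kappa-v.$$
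Because $t-k\ge1$,
$$S_{t+1}\ge W(-k-1)f_{t-k}=W(0)e^{-\theta}f_t\prod_{l=1}^k(e^\theta R_{t-l})^{-1}\ge W(0)e^{N\kappa-v-\theta}f_t.$$
Since $\omega(t+1)\ge Ke^{-d-\kappa N}$, it follows that
$$(e^{v+\theta}-e^{d+\theta})\,\omega(t+1)S_{t+1}\ge(e^{-d}-e^{-v})KW(0)f_t\ge f_t.$$
Adding (14) proves the claim.

**Step 5: neighboring datasets.** Steps 3 and 4 and (12) show that raising the true shape of one group by one multiplies the conditional probability of $\mathbf z$ by a factor in
$$\big[e^{-v-\theta},\ e^{u+\theta+\beta d}\big].\tag{15}$$
The distribution of the other $T_j$ does not depend on that shape, so the same bounds hold after averaging over them. Adding an event to a group either raises its shape by one or leaves it unchanged.

Let $\mathbf y=\mathbf w+\mathbf e_i$ and $\mathbf x=\mathbf w+\mathbf e_j$. Define $Q_{\mathbf w}$ by running the mechanism on the shapes $\mathbf t(\mathbf w)$ with the same output set $\mathcal Z$. Then
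$$Q_{\mathbf y}(\mathbf z)\le e^{u+\theta+\beta d}Q_{\mathbf w}(\mathbf z)\le e^{u+v+2\theta+\beta d}Q_{\mathbf x}(\mathbf z).$$

Finally, consider an unperturbed group whose range is narrow in the sense of Section 2.3. By (2), both $R_t$ and $1/R_t$ are at most $(U+t)/(L+t)\le e^{\min(u,v)}$. So (15) holds for that group as well. ∎

### A.3 A lower bound

The next lemma tests many groups at once and uses only those with extreme outputs. This idea comes from one-run privacy auditing (Steinke et al., 2023).

**Lemma 1.** *Consider designs indexed by $M\to\infty$. Let $\boldsymbol\sigma$ range over the vectors in $\{0,1\}^{2M}$ with $M$ ones, and form a dataset by adding $\boldsymbol\sigma$ to the first $2M$ entries of a fixed vector. Suppose that, apart from groups whose output is always zero, $P_{\boldsymbol\sigma}$ is multinomial-Dirichlet with $y_\cdot$ trials, parameters $s+\sigma_i$ for $i\le2M$, and parameter sum $S$. Assume that*
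$$s\to\infty,\qquad \log y_\cdot=O(\log M),\qquad \frac S{S+y_\cdot}\to q\in(0,1),\qquad \limsup\frac{s\,\kappa_q^*(\epsilon)}{\log M}<1.$$
*Then $\max_{\boldsymbol\sigma}\mathrm{TV}(Q_{\boldsymbol\sigma},P_{\boldsymbol\sigma})\to1$ for any $\epsilon$-differentially private mechanisms $Q$.*

*Proof.* Choose $\kappa'>\kappa_q^*(\epsilon)$ with $\limsup s\kappa'/\log M<1$. Choose $0<u_0<u$ with
$$\kappa_q^*(\epsilon)<J_q(u_0)<J_q(u)<\kappa'.$$
If $u_0<\epsilon$, set $v=\epsilon-u_0$. The definition of $\kappa_q^*$ then gives $J_q(-v)\le\kappa_q^*(\epsilon)$. If $u_0\ge\epsilon$, take $v>0$ small enough for the same inequality to hold. In both cases $u+v>\epsilon$, and $J_q(u)$ and $J_q(-v)$ are less than $\kappa'$. Fix $\tau\in(0,1)$ so small that
$$\rho:=e^{\epsilon-u-v}\Big(\frac{1+\tau}{1-\tau}\Big)^2<1.$$

**An event that is likely under $P$.** Put $q_M=S/(S+y_\cdot)$ and
$$g_t(z)=\frac{\Gamma(z+t)}{\Gamma(t)\,z!}(1-q_M)^zq_M^t,\qquad R(z)=\frac{g_{s+1}(z)}{g_s(z)}=\frac{q_M(z+s)}s.$$
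The distribution $P_{\boldsymbol\sigma}$ is that of independent counts with distributions $g_{t_i}$, conditioned on their sum being $y_\cdot$. The sum has distribution $g_S$, with mean $y_\cdot$. By Stirling's formula, the conditioning event has probability of order $y_\cdot^{-1/2}$.

Define $h_+=M\Pr_{g_s}(R\ge e^u)$ and $h_-=M\Pr_{g_s}(R\le e^{-v})$. Stirling's formula and (6) give $g_s(z)=\exp[-s\{J_q(\ell)+o(1)\}]$ whenever $R(z)\to e^\ell>q$. Keeping the first point of each tail shows that $h_\pm\ge M^c$ for some $c>0$ and all large $M$.

Call a group $i\le2M$ *high* if $R(z_i)\ge e^u$ and *low* if $R(z_i)\le e^{-v}$. Let $E_{\boldsymbol\sigma}$ be the set of tables with

- at least $H_1=(1-\tau)e^uh_+$ high groups having $\sigma_i=1$;
- at most $H_0=(1+\tau)h_+$ high groups having $\sigma_i=0$;
- at least $D_0=(1-\tau)h_-$ low groups having $\sigma_i=0$;
- at most $D_1=(1+\tau)e^{-v}h_-$ low groups having $\sigma_i=1$.

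Before conditioning, these four counts are binomial. Since $g_{s+1}=Rg_s$, their means are, respectively, at least $e^uh_+$, equal to $h_+$, equal to $h_-$, and at most $e^{-v}h_-$. By Chernoff's inequality, $E_{\boldsymbol\sigma}$ fails with probability at most $4\exp(-c'M^c)$ for some $c'>0$. Conditioning multiplies this by at most a polynomial in $M$. Hence $P_{\boldsymbol\sigma}(E_{\boldsymbol\sigma})\to1$ uniformly in $\boldsymbol\sigma$.

**The event is unlikely under $Q$.** Fix a positive integer $r$ and a table $\mathbf z$, and let $M$ be large. Link each $\boldsymbol\sigma$ for which $\mathbf z\in E_{\boldsymbol\sigma}$ to every $\boldsymbol\sigma'$ obtained by changing $r$ ones in high groups to zeros and $r$ zeros in low groups to ones.

Each such $\boldsymbol\sigma$ has at least $\{(H_1-r)(D_0-r)\}^r/(r!)^2$ outgoing links. A vector $\boldsymbol\sigma'$ that receives a link has at most $H_0+r$ zeros in high groups and at most $D_1+r$ ones in low groups. It therefore has at most $\{(H_0+r)(D_1+r)\}^r/(r!)^2$ incoming links. Linked datasets are $r$ neighbor steps apart, so $Q_{\boldsymbol\sigma}(\mathbf z)\le e^{r\epsilon}Q_{\boldsymbol\sigma'}(\mathbf z)$. Summing over links gives
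$$\sum_{\boldsymbol\sigma:\,\mathbf z\in E_{\boldsymbol\sigma}}Q_{\boldsymbol\sigma}(\mathbf z)\le\left\{e^\epsilon\frac{(H_0+r)(D_1+r)}{(H_1-r)(D_0-r)}\right\}^r\sum_{\boldsymbol\sigma'}Q_{\boldsymbol\sigma'}(\mathbf z).$$
The expression in braces does not depend on $\mathbf z$ and tends to $\rho$. Summing over $\mathbf z$, the average of $Q_{\boldsymbol\sigma}(E_{\boldsymbol\sigma})$ over $\boldsymbol\sigma$ is at most $\rho^r+o(1)$. Thus
$$\liminf_{M\to\infty}\max_{\boldsymbol\sigma}\mathrm{TV}(Q_{\boldsymbol\sigma},P_{\boldsymbol\sigma})\ge1-\rho^r.$$
Since $r$ is arbitrary, the lemma follows. ∎

### A.4 Proof of Theorem 3

Let $\kappa<\kappa_0^*(\epsilon)$. By continuity, there are $u,v>0$ with $u+v<\epsilon$ and $\min\{J_0(u),J_0(-v)\}\ge\kappa$. Take $q_i=0$ and $d=\kappa_i=\kappa$, which is allowed because $J_0(-v)<v$. Choose $\theta$ and $\beta$ small enough that $u+v+2\theta+\beta\kappa\le\epsilon$.

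With $F$ as in Step 1 of Section A.2, convexity of $F^{-1}$ gives $B_i\le e^{-\kappa\lfloor s_i\rfloor}F^{-1}(K)$. Since $F(x)\le x$,
$$\omega_i(t)\le B_ie^{-\kappa(t-s_i)}\le F^{-1}(K)e^{-\kappa\lfloor t\rfloor}.$$
Theorem 2 now gives (10) with $A=e^\kappa F^{-1}(K)$.

Next let $\kappa>\kappa_0^*(\epsilon)$. By (5), $J_q\to J_0$ uniformly on $[-\epsilon,\epsilon]$ as $q\to0$. We can therefore fix $q\in(0,1/2)$ and $\kappa'$ with $\kappa_q^*(\epsilon)<\kappa'<\kappa$. Set
$$s=\frac{\log M}{\kappa'},\qquad S=2Ms+M,\qquad y_\cdot=\Big\lceil\frac{S(1-q)}q\Big\rceil.$$
Use $2M$ untruncated groups with equal $p_i$ and counts $\sigma_i$. Add one group with $L=U=0$ that holds the remaining $y_\cdot-M$ events. Give every group prior shape $s$.

By Lemma 1, the largest distance tends to one for any private mechanisms. The right side of (10) is at most $A(2M+1)M^{-\kappa/\kappa'}$, which tends to zero. So no constant $A$ works. ∎

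### A.5 Proof of Theorem 4

Write $S=y_\cdot+Ia$.

(a) Fix $\kappa$ with $\kappa_q^*(\epsilon)/\gamma<\kappa<\kappa_q^*(\epsilon)$. Choose $u,v>0$ with $u+v=\epsilon$ and $J_q(u),J_q(-v)>\kappa$. Decrease $u$ slightly and increase $v$ by a smaller amount, so that these two inequalities persist, $u+v<\epsilon$, and $e^{-v}\ne q$. For small enough $\theta>0$, we have $u+v+2\theta\le\epsilon$, and the two inequalities also hold with $qe^{-2\theta}$ in place of $q$.

Apply Theorem 2 to the unconditioned variant with
$$p_i=1-qe^{-\theta},\qquad q_i=qe^{-2\theta},\qquad \kappa_i=\kappa,\qquad d=0.$$
Condition (7) holds with equality. In forming the shapes, clamp the data from below at $L_i=\max(0,\lceil\gamma s^*-a\rceil)$, so that $s_i\ge\gamma s^*$. If the resulting table has at least $y_\cdot$ events, release a simple random sample of $y_\cdot$ of them. Otherwise release a fixed table with total $y_\cdot$. This last step uses no confidential information, so the mechanism is $\epsilon$-differentially private.

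On the stated datasets, the clamp has no effect. The probability that some group is selected is at most $IKe^{-\kappa(\gamma s^*-1)}$, which tends to zero.

Suppose that no group is selected. The total before subsampling is negative binomial with mean $S(e^\theta/q-1)$ and variance $O(S)$. Since $y_\cdot/S\to1/q-1$, Chebyshev's inequality shows that this total is at least $y_\cdot$ with probability tending to one, uniformly in $\mathbf y$. Given the total, the table is multinomial with a Dirichlet probability vector whose parameters are $y_i+a$. A simple random sample of $y_\cdot$ of its events then has distribution exactly $P_{\mathbf y}$.

(b) Let $M=\lfloor I/4\rfloor$ and $\mu=\lfloor y_\cdot/I\rfloor$. Give the first $2M$ groups the counts $\mu+\sigma_i$, and spread the remaining events as evenly as possible over the other groups. All counts lie in $\{\mu-1,\dots,\mu+2\}$, so they are within two of $y_\cdot/I$ and are nonnegative for large $I$.

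Put $s=a+\mu$. Then $s\to\infty$, $s\le\gamma s^*$, $y_\cdot=O(I\log I)$, $\log M\sim\log I$ and $S/(S+y_\cdot)\to q$. Lemma 1 gives the result. ∎

### A.6 Proof of Proposition 1

We use three published facts.

1. Let $\mathcal Z$ be a nonempty set of nonnegative integer vectors with a common sum. Suppose that whenever $\mathbf z,\mathbf z'\in\mathcal Z$ and $z_i>z_i'$, there is a $j$ with $z_j<z_j'$ and $\mathbf z-\mathbf e_i+\mathbf e_j\in\mathcal Z$. Then $\sum_{\mathbf z\in\mathcal Z}\prod_i x_i^{z_i}/z_i!$ is log-concave on the positive orthant (Brändén and Huh, 2020, Theorems 2.30 and 3.10).
2. Marginals of log-concave functions are log-concave (Prékopa, 1973).
3. If $g$ is log-concave and integrable on $(0,\infty)$, then $t\mapsto\Gamma(t)^{-1}\int_0^\infty\lambda^{t-1}g(\lambda)\,d\lambda$ is log-concave for $t\ge1$ (Borell, 1973).

Our set $\mathcal Z$ satisfies the condition in the first fact. Equal totals provide a $j$ with $z_j<z_j'$, and the exchange keeps both counts within their ranges.

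Conditional on $\mathbf z\in\mathcal Z$, the joint density of $(\boldsymbol\lambda,\mathbf z)$ is proportional to
$$h(\boldsymbol\lambda)\prod_j\lambda_j^{t_j-1}e^{-(b_j+2n_j)\lambda_j}\frac{(n_j\lambda_j)^{z_j}}{z_j!}.$$
Fix $i$ and the shapes $t_j\ge1$ for $j\ne i$, and write $t=t_i$. Sum over $\mathbf z$ and integrate out the other rates. By the first two facts, the density of $\lambda_i$ is proportional to $\lambda^{t-1}g(\lambda)$, where $g$ is log-concave, integrable and free of $t$. By the third fact, $m(t)=E[\lambda_i\mid t]$ satisfies $m(t+1)/(t+1)\le m(t)/t$.

Now let $f_t$ in Section A.2 be the joint density at a point $(\boldsymbol\lambda,\mathbf z)$. Then $R_t=\lambda_i/m(t)$, so $R_{t+l}\ge tR_t/(t+l)$ and $R_{t-l}\le tR_t/(t-l)$. These are the conclusions of (13) for $q=0$, and when $q=0$ Steps 3–5 need no other property of the model. Hence the pair $(\boldsymbol\lambda,\mathbf z)$ is private, and so is $\mathbf z$. The total variation bounds are unchanged. ∎

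## References

Balcer, V. and Vadhan, S. (2019). Differential privacy on finite computers. *Journal of Privacy and Confidentiality*, 9(2).

Borell, C. (1973). Complements of Lyapunov's inequality. *Mathematische Annalen*, 205, 323–331.

Brändén, P. and Huh, J. (2020). Lorentzian polynomials. *Annals of Mathematics*, 192, 821–891.

Dong, J., Durfee, D. and Rogers, R. (2020). Optimal differential privacy composition for exponential mechanisms. *ICML*.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*.

Foulds, J., Geumlek, J., Welling, M. and Chaudhuri, K. (2016). On the theory and practice of privacy-preserving Bayesian data analysis. arXiv:1603.07294.

Geumlek, J., Song, S. and Chaudhuri, K. (2017). Rényi differential privacy mechanisms for posterior sampling. arXiv:1710.00892.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing*, 41, 1673–1693.

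Jackson, J., Mitra, R., Francis, B. and Dove, I. (2024). Obtaining $(\epsilon,\delta)$-differential privacy guarantees when using a Poisson mechanism to synthesize contingency tables. arXiv:2407.00417.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13, 1251–1279.

Keilson, J. and Gerber, H. (1971). Some results for discrete unimodality. *Journal of the American Statistical Association*, 66, 386–389.

Lin, Y., Wang, E., Ma, Y.-A. and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.

Machanavajjhala, A., Kifer, D., Abowd, J., Gehrke, J. and Vilhuber, L. (2008). Privacy: Theory meets practice on the map. *ICDE*.

Menicucci, M. C., Beraha, M., Favaro, S. and Lazzarini, R. (2026). Bayesian nonparametric privacy-preserving synthetic data generation: I. Discrete data. arXiv:2606.26073.

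Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 335–343.

Quick, H. (2021). Generating Poisson-distributed differentially private synthetic data. *Journal of the Royal Statistical Society, Series A*, 184, 1093–1108.

Quick, H. (2022). Improving the utility of Poisson-distributed, differentially private synthetic data via prior predictive truncation with an application to CDC WONDER. *Journal of Survey Statistics and Methodology*, 10, 596–617. arXiv:2103.03833.

Steinke, T., Nasr, M. and Jagielski, M. (2023). Privacy auditing with one (1) training run. *NeurIPS*.

Zhang, Z., Rubinstein, B. and Dimitrakakis, C. (2016). On the differential privacy of Bayesian inference. *AAAI*.

Zhou, R. and Liu, F. (2026). On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573.
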